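# On the Cost of Replacing Multiplicative Interactions by Depth in RNNs

Claude

*Autonomous unpublished manuscript*

## Abstract

Lizaire et al. (2026) separate second-order RNNs (2RNNs) from deep RNNs whose nonlinearities act only between layers. They suggest that the latter need depth or width linear in the sequence length $T$ to imitate the former. We determine the cost of exact imitation. For almost every bilinear RNN of hidden size $m$ and input dimension $d\ge2$, it is $2\sqrt{mT}+O(1)$ hidden units. The lower bound holds at every depth, in infinite precision and for arbitrary continuous nonlinearities. The matching construction uses skip connections and positional information, and $O(\sqrt T)$ units suffice without them. If the recurrent matrices are invertible, the cost rises to exactly $\min(d,m)\,T$. For 2RNNs with invertible transitions, we prove that at each depth $L\ge2$ the cost is either bounded or of order $\sqrt T$.

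| Target | Any recurrent matrices | Invertible recurrent matrices |
|---|---|---|
| Almost every bilinear RNN, $d\ge2$ | $2\sqrt{mT}+O(1)$ | $\min(d,m)\,T$ |
| Running product $x_1\cdots x_t$ | $\lceil2\sqrt T\rceil-1$ | $T$ |
| Invertible 2RNN, depth $2\le L<\ell$ | $\Theta(\sqrt T)$ | $\Theta(T)$ |
| Invertible 2RNN, depth $L\ge\ell$ | $O(1)$ | $O(1)$ |

*Table 1: Least number of hidden units for $T$ exact steps. The critical depth $\ell$ is defined in Section 3.3.*

## 1 Introduction

A 2RNN multiplies its state by its input. Time-invariant state space models (SSMs) avoid this product: their recurrence is a fixed linear map, and all nonlinearity sits between layers. Theorem 5 of Lizaire et al. (2026) states that no such network of fixed size computes a generic single-layer 2RNN at all lengths. The accompanying sketch reasons that each multiplication takes a new layer or new units, so that the size should be linear in $T$. No rate is established there for deep networks.

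In this work, we find how far that theorem can be strengthened. The answer comes from distinguishing two kinds of memory. The invertible part of a recurrent matrix can keep information forever but cannot erase it. The nilpotent part, such as the delay lines that Lizaire et al. use for their copy task, erases everything after a fixed time. Exact state-tracking needs both, and the length a network can handle is governed by their product.

Our contributions are the following:

- We determine the cost of a generic bilinear RNN up to an additive constant, and exactly when the recurrent matrices are invertible (Theorem 1).
- We remove genericity: every bilinear RNN with nonzero output, of any depth, costs at least $\lceil2\sqrt T\rceil-1$ units. This value is attained (Theorem 2).
- We show that the linear rate fails in the original architecture, with a single element-wise activation (Theorem 3).
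- We classify 2RNNs with invertible transitions, on arbitrarily small input domains (Theorem 4).

**Related work.** Most limits on state-tracking concern finite alphabets. Merrill et al. (2024) assume logarithmic precision and $\mathsf{TC}^0\ne\mathsf{NC}^1$. Shakerinava et al. (2026), in finite precision, and Rochau (2026), for bounded continuous stacks, characterize the finite groups that can be tracked at all lengths. Zubić et al. (2026) give quantitative bounds for function composition, which weaken as precision grows. For real inputs, Orvieto et al. (2024) obtain universality by storing the whole sequence.

Closest to Theorem 4, Heo et al. (2026) relate the depth of analytic continuous-time SSMs to the derived length of a Lie algebra, in the tradition of Krener (1977). The bounded case of Theorem 4 is a discrete-time version of that cascade construction. The growth rate in the other case, and its validity for merely continuous maps, appear to be new.

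Several ideas in our proofs have precedents. MacKay et al. (2018) observed that reversible RNNs cannot forget. Wagstaff et al. (2022) used a topological argument to bound the latent dimension of continuous sum-decompositions. Saving a state every $\sqrt T$ steps is familiar from checkpointing (Chen et al., 2016). Minimal carriers of homology classes come from dimension theory (Alexandroff, 1932).

## 2 Preliminaries

**Notation.** We write $[n]=\{1,\dots,n\}$. Inputs lie in a convex set $X\subseteq\mathbb R^d$ with nonempty interior. The derived series of a group is $G^{(0)}=G$, $G^{(i+1)}=[G^{(i)},G^{(i)}]$. Asymptotic constants may depend on the target, but not on $T$.

**Models.** The targets are the second-order models of Lizaire et al. with identity activations.

**Definition 1 (2RNN).** A *bilinear RNN* (BIRNN) of hidden size $m$ computes
$$f_t=M(x_t)f_{t-1},$$
where $M:\mathbb R^d\to\mathbb R^{m\times m}$ is linear. A general *2RNN* also has first-order terms and a bias. We write it in the same form by appending a constant coordinate $1$ to the state, so that $M$ is affine and of size $m+1$. In a *deep BIRNN*, each layer reads the states of the layer below. Targets have one layer unless stated otherwise.

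**Definition 2 (Depth-wise RNN).** A *depth-wise RNN* of depth $L$ has states $h^{(l)}_t\in\mathbb R^{n_l}$ with fixed initial values, and computes
$$h^{(l)}_t=V^{(l)}h^{(l)}_{t-1}+\phi^{(l)}_t\big(x_t,h^{(1)}_t,\dots,h^{(l-1)}_t\big),\qquad y_t=\psi_t\big(h^{(1)}_t,\dots,h^{(L)}_t\big),$$
where all $\phi^{(l)}_t$ and $\psi_t$ are continuous. Its *size* is $N=\sum_l n_l$. It is *invertible* if every $V^{(l)}$ is invertible.

The network is *plain* if $\phi^{(1)}_t=U^{(1)}x_t+b^{(1)}$, if $\phi^{(l)}_t=U^{(l)}\sigma(h^{(l-1)}_t)+b^{(l)}$ for $l>1$ with $\sigma$ element-wise, and if $y_t$ is a fixed linear function of $\sigma(h^{(L)}_t)$. This is the architecture in Equation 2 of Lizaire et al. Definition 2 also allows MLP blocks of any size, skip connections and positional encodings. An SSM discretized by a matrix exponential is invertible.

## 3 Theoretical Results

**Definition 3.** A network *computes $f$ for $T$ steps* if $y_t=f_t$ for all $t\le T$ and all inputs in $X$. We write $N_f(T)$ for the least size of such a depth-wise RNN, and $N^{\rm inv}_f(T)$ for the least size of an invertible one.

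All our lower bounds use only the last equality, $y_T=f_T$.

To measure the two kinds of memory, decompose $\mathbb R^{n_l}=P_l\oplus Z_l$ into invariant subspaces on which $V^{(l)}$ is invertible and nilpotent, respectively. Let $\delta_l\ge0$ be the least integer with $(V^{(l)})^{\delta_l+1}Z_l=0$. The *persistent dimension* and the *delay* are
$$\mu=\sum_l\dim P_l,\qquad D=\sum_l\delta_l .$$
An invertible network has $\mu=N$ and $D=0$. Any other network has $\mu+D\le N-1$. For $L$ stacked delay lines of width $n$, the delay is $L(n-1)$, the copy capacity found by Lizaire et al.

### 3.1 Cost of BIRNNs: A Square-Root Law

Here we assume $0\in X$, as in the case $X=\mathbb R^d$ considered by Lizaire et al.

**Theorem 1.** *Let $d\ge2$ and $f_0\in\mathbb R^m\setminus\{0\}$. For Lebesgue-almost every BIRNN with initial state $f_0$, and for all $T\ge1$,*
$$2\sqrt{mT}-2m\ \le\ N_f(T)\ \le\ 2\sqrt{mT}+(2d+1)m^2,\qquad N^{\rm inv}_f(T)=\min(d,m)\,T .$$
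*The upper bounds hold for every BIRNN.*

An invertible network therefore cannot do better than storing every input or storing every state. Singular recurrent matrices give a quadratic saving, and no choice of depth or activation gives more.

**Sketch of proof.** We vary the input only in short windows separated by $D$ fixed inputs. Between windows, the nilpotent parts lose whatever they held in addition to the persistent parts. Each window then acts as a homeomorphism of $\mathbb R^\mu$. Since a BIRNN is homogeneous, we can shrink each window toward $0$ until it preserves the distinctions made by earlier windows, while still affecting the output. The Borsuk–Ulam theorem then charges $m$ persistent dimensions to each window, giving
$$mT\le(D+m)(\mu+m).$$
The construction compresses the input to one scalar per step, passes these scalars through a delay line of length about $\sqrt{mT}$, and saves the state once per line length.

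Independent tasks can share the delay line. The parity target of Lizaire et al., $f_t=x_1\odot\cdots\odot x_t$, costs $2\sqrt{dT}+O(1)$ units on real inputs (Appendix A.2). Thus $d$ running products cost asymptotically only $\sqrt d$ times as much as one.

The next theorem replaces genericity by the weakest possible condition.

**Theorem 2.** *Let $f$ be a BIRNN of any depth with $f_T\not\equiv0$. Then*
$$N_f(T)\ge\lceil2\sqrt T\rceil-1,\qquad N^{\rm inv}_f(T)\ge T .$$
*Both are equalities for the scalar product $f_t=x_1\cdots x_t$, and two layers suffice to attain them.*

**Sketch of proof.** Scaling one input changes a nonzero output, so each window of length one costs a persistent dimension. This gives $T\le(D+1)(\mu+1)$. For the running product, a delay line followed by $\mu$ registers attains equality.

### 3.2 Element-Wise Activations: Linear Size Is Not Needed

The saving does not depend on the generality of Definition 2.

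**Theorem 3.** *Every 2RNN is computed for $T\ge2$ steps by a plain network with activation $\sigma(z)=z^3$, depth $O(\log T)$ and size $O(\sqrt T)$.*

The cube is a homeomorphism, as the activations in the proof of Lizaire et al. are assumed to be. Padding the layers to a common width gives a network in their model with width $O(\sqrt T)$ and depth $O(\log T)$. By Theorem 2, the size in Theorem 3 has the optimal order.

**Sketch of proof.** Two cyclic counters with consecutive periods provide the positional information. Balanced trees of feedforward layers compute the matrix products, and each scalar product is a linear combination of four cubes.

### 3.3 Role of Depth for Invertible Transitions: Bounded or Square-Root Size

The lower bounds above use inputs near $0$, where the transition degenerates. Noncommutativity alone produces the same rates. Let $X$ be a closed ball, however small, on which $M(x)$ is invertible. For $u\in X^c$, write $M(u)=M(u_c)\cdots M(u_1)$, and define the groups
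$$H_c=\big\langle M(v)^{-1}M(u):u,v\in X^c\big\rangle,\qquad H=\bigcup_{c\ge1}H_c .$$
The *critical depth* $\ell$ is the least integer such that $H^{(\ell)}$ fixes $f_0$. We set $\ell=\infty$ if there is none.

**Theorem 4.** *Let $f$ be a 2RNN with invertible transitions on the ball $X$.*

1. *If $\ell<\infty$, one invertible depth-wise RNN of depth at most $\ell$ and size at most $(m+1)^2$ computes $f$ at all lengths.*
2. *There is a constant $c$ such that every depth-wise RNN of depth $L<\ell$ computing $f$ for $T$ steps has size at least $2\sqrt T-c-1$. If it is invertible, its size is at least $\lfloor T/c\rfloor$.*
3. *Size $O(\sqrt T)$ is attained at depth two, and size $dT$ by an invertible network of depth one.*

For example, if the inputs are $2\times2$ matrices near the identity, $f_t=x_tf_{t-1}$ and $f_0\ne0$, then $H\supseteq SL_2(\mathbb R)$ and $\ell=\infty$.

Next take $f_t=(I+x_t)f_{t-1}$, with $x_t$ strictly upper triangular of size $2^L+1$ and $f_0$ the last basis vector. Then $H$ is the unitriangular group and $\ell=L+1$. Adding one layer lowers the cost of this target from $\Omega(\sqrt T)$ to a constant.

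**Sketch of proof.** Suppose that a window does not increase the dimension of the set of reachable persistent states. A homological argument shows that its homeomorphisms must then slide a piece of that set along itself. On this piece they can be composed and inverted, and the target's transitions inherit every group identity that they satisfy. The homeomorphisms lie in a solvable group of derived length at most $L$, which forces $L\ge\ell$.

## 4 Conclusion

Replacing multiplicative interactions by depth-wise nonlinearities costs $2\sqrt{mT}+O(1)$ units for a generic BIRNN. The linear rate suggested by Lizaire et al. is correct for invertible recurrences and fails for general ones.

These results concern exact computation on real inputs, as does the theorem they sharpen. For a plain architecture below our thresholds, with a fixed activation and bounded parameters, compactness gives a positive worst-case error. With unrestricted nonlinearities, approximation can be far cheaper: the one-unit network $\exp\sum_t\log(x_t+\varepsilon)$ approaches the running product on $[0,1]^T$. Our construction for Theorem 1 has depth of order $\sqrt T$. The optimal leading constant for generic BIRNNs at bounded depth, or with plain networks, remains open.

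## A Proofs of Theoretical Results

### A.1 Preliminaries for Proofs

Fix a depth-wise RNN, a reference word $\bar x\in X^T$ and an integer $c\ge1$. *Window $j$* consists of the $c$ time steps starting at $s_j=1+(j-1)(c+D)$. We use the first $J$ windows, where
$$J=\lfloor T/c\rfloor\ \text{ if the network is invertible},\qquad J=\lfloor(T-1)/(c+D)\rfloor\ \text{ otherwise}.$$
In both cases $T\le(c+D)(J+1)$. Hence, for any $r\ge1$,
$$\mu\ge rJ\quad\Longrightarrow\quad 2\sqrt{rT}\le2\sqrt{(c+D)(\mu+r)}\le\mu+D+c+r.\tag{1}$$

Let $\bar u_j\in X^c$ be the content of $\bar x$ in window $j$. Let $\bar x[u_1,\dots,u_j]$ be the word obtained by writing $u_1,\dots,u_j$ in the first $j$ windows.

Put $P=P_1\times\cdots\times P_L\cong\mathbb R^\mu$. A map $P\to P$ is *unitriangular* if it has the form $p_l\mapsto p_l+\theta_l(p_1,\dots,p_{l-1})$ with each $\theta_l$ continuous. These maps form a group of homeomorphisms. On the subgroup where $\theta_1=\dots=\theta_{l-1}=0$, taking $\theta_l$ is a homomorphism to an abelian group, and its kernel is the next such subgroup. The group therefore has derived length at most $L$.

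**Lemma 1.** *There are unitriangular maps $F_{j,u}$, for $j\in[J]$ and $u\in X^c$, and a map $\Psi$ on $P$, such that $F_{j,u}^{\pm1}(p)$ is continuous in $(u,p)$, $F_{j,\bar u_j}=\mathrm{id}$, and*
$$y_T(\bar x[u_1,\dots,u_j])=\Psi\big(F_{j,u_j}\circ\cdots\circ F_{1,u_1}(0)\big)\qquad(0\le j\le J).$$

*Proof.* Let $\mathrm{run}(x,p)$ be the trajectory on the word $x$ from the shifted initial state $h_0+p$. Let $\Psi(p)$ be the output of $\mathrm{run}(\bar x,p)$ at time $T$.

Fix $j,u,p$, and let $x$ be $\bar x$ with $u$ written in window $j$ only. We construct $p'$ such that $\mathrm{run}(x,p)$ merges with $\mathrm{run}(\bar x,p')$. Put $\tau_1=s_j+c$ and $\tau_{l+1}=\tau_l+\delta_l$. The two words agree from time $\tau_1$ on, and $\tau_{L+1}=s_{j+1}$.

Suppose $p'_1,\dots,p'_{l-1}$ have been chosen, continuously in $(u,p_1,\dots,p_{l-1})$, so that the layers below $l$ agree from time $\tau_l$ on. Write $V=V^{(l)}$, and let $e_t$ be the difference between the two runs in layer $l$. Then $e_t=Ve_{t-1}$ for $t\ge\tau_l$. Unrolling the recurrence gives
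$$e_{\tau_l-1}=V^{\tau_l-1}(p_l-p'_l)+\beta(u,p_1,\dots,p_{l-1})$$
with $\beta$ continuous. Let $\Pi$ be the projection onto $P_l$ along $Z_l$, and set
$$p'_l=p_l+(V|_{P_l})^{1-\tau_l}\,\Pi\beta .$$
Then $e_{\tau_l-1}\in Z_l$, so $e_t=0$ for $t\ge\tau_{l+1}$. This completes the induction on $l$.

Define $F_{j,u}(p)=p'$. This map is unitriangular and jointly continuous, and solving layer by layer shows the same for its inverse. If $u=\bar u_j$, every $\beta$ vanishes and $p'=p$.

We claim that the two runs have the same vectors $V^{(l)}h^{(l)}_{s_{j+1}-1}$ for all $l$. In the invertible case $Z_l=0$, so the states at time $s_{j+1}-1$ are themselves equal. Otherwise $s_{j+1}\le T$, and the runs have equal states and equal inputs at time $s_{j+1}$. Subtracting the terms $\phi^{(l)}_{s_{j+1}}$ proves the claim.

These vectors depend only on earlier inputs, and the future depends on the past only through them. So the two outputs at time $T$ remain equal if both words are changed in the same way from time $s_{j+1}$ on. We may therefore restore windows $1,2,\dots$ to their reference content in turn, each time replacing the initial shift $p$ by $F_{i,u_i}(p)$. This gives the formula. ∎

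**Lemma 2.** *Let $0\in X$, and let $f_T$ be a polynomial map that is homogeneous in each $x_t$. Suppose $\bar x$ is interior to $X^T$, and the Jacobian of $f_T$ at $\bar x$ with respect to each window has rank at least $r\ge1$. If $y_T=f_T$ on $X^T$, then $\mu\ge rJ$.*

*Proof.* Assume $J\ge1$. Choose linear maps $E_j:\mathbb R^r\to\mathbb R^{dc}$ whose composition with the Jacobian of window $j$ is injective. For $z=(z_1,\dots,z_J)\in\mathbb R^{rJ}$, put
$$v_j(z)=\bar u_j+E_jz_j,\qquad g_j(z)=f_T\big(\bar x[v_1(z),\dots,v_j(z)]\big).$$
The Jacobian of $g=(g_1,\dots,g_J)$ at $0$ is block triangular with injective diagonal blocks, so it is injective. On a small enough sphere $\Sigma$ centred at $0$, we thus have $g(z)\ne g(-z)$ and $v_j(z)\in X^c$. By compactness, there is $\eta>0$ such that the compact sets
$$\Sigma_j=\{z\in\Sigma:\|g_j(z)-g_j(-z)\|\ge\eta\}$$
cover $\Sigma$.

Set $q_0=0$ and $q_j(z)=F_{j,\,\varepsilon_jv_j(z)}(q_{j-1}(z))$, with $\varepsilon_j\in(0,1]$. The scaled inputs lie in $X^c$ by convexity. We choose $\varepsilon_1,\varepsilon_2,\dots$ in turn so that
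$$q_j(z)\ne q_j(-z)\quad\text{for all }z\in\Sigma_1\cup\dots\cup\Sigma_j.\tag{2}$$

On $\Sigma_1\cup\dots\cup\Sigma_{j-1}$, inequality (2) holds for $\varepsilon_j=0$, by induction and because $F_{j,0}$ is injective. By compactness, it also holds there for all small $\varepsilon_j>0$. Fix such a value. By Lemma 1 and homogeneity, $\Psi(q_j(z))=\lambda g_j(z)$ for some $\lambda>0$ independent of $z$. Hence (2) holds on $\Sigma_j$ too.

The continuous map $q_J:\Sigma\to\mathbb R^\mu$ therefore separates all antipodal pairs. By the Borsuk–Ulam theorem, every continuous map $S^{n-1}\to\mathbb R^{n-1}$ identifies such a pair. Since $\Sigma\cong S^{rJ-1}$, we obtain $\mu\ge rJ$. ∎

**Lemma 3.** *If $M(x)$ has $q$ entries, then for every $k\ge1$ a two-layer depth-wise RNN of size $dk+q(\lceil T/k\rceil-1)$ computes $f$ for $T$ steps.*

*Proof.* Layer 1 is a delay line holding the last $k$ inputs. Layer 2 has $V=I$ and consists of $\lceil T/k\rceil-1$ matrix registers, initially zero. Register $j$ receives $M(x_{jk})\cdots M(x_{(j-1)k+1})$ at time $jk$, and zero at all other times. At time $t$, the readout applies the first $\lceil t/k\rceil-1$ registers to $f_0$. It then applies the transitions of the remaining inputs, which are all in layer 1. ∎

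### A.2 Proof of Theorem 1

**Lower bounds.** Choose a basis $a_1,\dots,a_d$ of $\mathbb R^d$ with $a_1$ interior to $X$. Let $\bar x=(a_1,\dots,a_1)$ and $A=M(a_1)$. The derivative of $f_T$ at $\bar x$ with respect to $x_t$, in direction $a$, is
$$A^{T-t}M(a)A^{t-1}f_0.$$
We claim that for almost every $M$ and all $T$:

- (a) the Jacobian with respect to any $m$ consecutive inputs has rank $m$;
- (b) the Jacobian with respect to any single input has rank $\min(d,m)$.

These are countably many conditions, each failing on an algebraic set of maps $M$. It suffices to satisfy each one with some $M$.

For (a), take coordinates in which $f_0=\mathbf 1$. Let $A=\mathrm{diag}(1,\dots,m)$ and $M(a_2)=\mathbf 1e_1^\top$. The derivative in direction $a_2$ is $(i^{T-t})_{i\in[m]}$, and $m$ consecutive such vectors are independent by the Vandermonde determinant. For (b), let $A=I$ and choose the other matrices so that the vectors $M(a_i)f_0$, $i\le\min(d,m)$, are independent.

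By (a), Lemma 2 applies with $c=r=m$, and (1) gives $N\ge2\sqrt{mT}-2m$. By (b), it applies with $c=1$ and $r=\min(d,m)$. For an invertible network we then have $J=T$, so $N\ge\min(d,m)T$.

For the parity target, any interior word without zero coordinates gives $c=1$ and $r=d$. Hence $N\ge2\sqrt{dT}-d-1$.

**Upper bounds.** One layer with $V=I$ can store each input in its own register, using $dT$ units. Alternatively, take $T$ layers of width $m$ with $V=I$, where layer $t$ receives $M(x_t)f_{t-1}$ at time $t$ and zero otherwise. This settles the invertible case.

In general, let $q=m^2$, and let $K=kq$ be the least multiple of $q$ with $K\ge\sqrt{mT}$. Divide time into chunks of length $q$, and let $C_i$ be the product of the transitions in chunk $i$.

- Layer 1 is a delay line holding the last $2q$ inputs.
- Layer 2 is a scalar delay line of length $K$. During chunk $i+1$ it receives the $q$ entries of $C_i$, one per step. These are computed from layer 1.

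At a time $t$ in chunk $i$, layer 1 holds all of chunk $i-1$ and the elapsed part of chunk $i$. Layer 2 holds those of $C_{i-k},\dots,C_{i-2}$ that have positive index. Hence $M(x_t)\cdots M(x_{s+1})$ is a polynomial function of these two layers whenever $s\ge0$ is a multiple of $q$ with $t-K\le s<t$.

Add $\lceil T/K\rceil-1$ layers of width $m$, with $V=I$ and zero initial state. The $j$-th receives $f_{jK}$ at time $jK$, and zero otherwise. This vector is computed from layers 1 and 2 and from $f_{(j-1)K}$, which is either stored in the previous added layer or equal to $f_0$. The readout obtains $f_t$ in the same way from $f_s$, where $s=(\lceil t/K\rceil-1)K$. The size is at most
$$2qd+K+mT/K\le2\sqrt{mT}+(2d+1)m^2.\qquad∎$$

### A.3 Proof of Theorem 2

In a deep BIRNN, each state is bilinear in its predecessor and in the state below. By induction, $f_T$ is a polynomial map, homogeneous of positive degree in each $x_t$.

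Choose an interior word $\bar x$ with $f_T(\bar x)\ne0$. By Euler's identity, the derivative with respect to $x_t$ in direction $\bar x_t$ is a positive multiple of $f_T(\bar x)$. So Lemma 2 applies with $c=r=1$.

An invertible network has $N\ge J=T\ge2\sqrt T-1$. Any other network has $\mu+D\le N-1$, and (1) gives $N\ge2\sqrt T-1$. Since $N$ is an integer, both lower bounds follow.

For the running product, storing the inputs takes $T$ units. Now let $n=\lceil2\sqrt T\rceil$ and $k=\lfloor n/2\rfloor$. Then $k(n-k)=\lfloor n^2/4\rfloor\ge T$, so $\lceil T/k\rceil\le n-k$. Lemma 3 with $d=q=1$ gives size at most $n-1$. ∎

### A.4 Proof of Theorem 3

Call a product of three affine functions of a layer's state a *term*. Constant factors are allowed. A plain layer can be extended by a unit holding any affine function of its state, since that unit obeys a recurrence of the same form. By the identity
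$$24\,abc=\sum_{\epsilon,\epsilon'\in\{\pm1\}}\epsilon\epsilon'\,(a+\epsilon b+\epsilon'c)^3,$$
four such units make a term linearly available to the next layer or to the readout. Let $k=\lceil\sqrt T\rceil$. It suffices to use $O(\log k)$ layers, with $O(k)$ units and terms in total.

Let $\rho_t\in[k]$ satisfy $\rho_t\equiv t\pmod k$. The first layer holds the last $k$ inputs and a one-hot encoding of $\rho_t$, updated by a cyclic permutation. The product of the transitions in the current block of length $k$ is
$$Q_t=\prod_{i=0}^{k-1}\Big(I+\mathbb 1[i<\rho_t]\,\big(M(x_{t-i})-I\big)\Big),$$
with $i$ increasing from left to right. Each indicator is linear in the one-hot encoding, so each factor takes $O(1)$ terms. A balanced tree of layers with $V=0$ multiplies the factors, using $O(\log k)$ layers and $O(k)$ units and terms. We carry $\mathbb 1[\rho_t=k]$, and later $Q_t$, upward at a cost of $O(1)$ per layer.

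In the layer where $Q_t$ first appears, add a one-hot cyclic counter of period $k+1$. Since $jk\equiv-j\pmod{k+1}$, for $t\in[k^2]$ and $j\in[k]$ we have
$$\mathbb 1[t=jk]=\mathbb 1[\rho_t=k]\cdot\mathbb 1[t\equiv-j\bmod(k+1)].$$
With $O(k)$ terms, the next layer can therefore maintain the registers
$$B_{j,t}=B_{j,t-1}+\mathbb 1[t=jk]\,(Q_t-I),\qquad B_{j,0}=I.$$
Register $j$ equals $I$ until block $j$ is complete, and equals that block's product from then on. Consequently
$$f_t=\big(Q_t+\mathbb 1[\rho_t=k](I-Q_t)\big)\,B_{k,t}\cdots B_{1,t}\,f_0,$$
which a second balanced tree computes. ∎

### A.5 Proof of Theorem 4

Part 3 follows from Lemma 3 with $k=\lceil\sqrt T\rceil$, and from storing all inputs. For the other parts, we first prove a topological lemma.

We use Čech homology $\check H$ of compact pairs with coefficients in $\mathbb F_2$. It has the following properties (Eilenberg and Steenrod, 1952, Chapters IX–X):

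- It is homotopy invariant, and the sequence of a triple is exact.
- A map $(S,C)\to(S',C')$ that restricts to a bijection $S\setminus C\to S'\setminus C'$ induces isomorphisms.
- For a nested family of compact sets $C_\alpha\subseteq S$, we have $\check H_k(S,\bigcap_\alpha C_\alpha)=\varprojlim\check H_k(S,C_\alpha)$.

For nonempty compact $R\subseteq\mathbb R^\mu$, let $\operatorname{hd}R$ be the largest $k$ such that $\check H_k(S,B)\ne0$ for some compact $B\subseteq S\subseteq R$. This is monotone in $R$. Moreover $0\le\operatorname{hd}R\le\mu$, because compact subsets of $\mathbb R^\mu$ have arbitrarily fine covers with nerves of dimension at most $\mu$.

**Lemma 4.** *Let $R\subseteq Y\subseteq\mathbb R^\mu$ be nonempty compact sets with $\operatorname{hd}R=\operatorname{hd}Y$. Let $F_u$ be homeomorphisms of $\mathbb R^\mu$ indexed by a convex set, with $F_u^{\pm1}(p)$ continuous in $(u,p)$, $F_{\bar u}=\mathrm{id}$ and $F_u(R)\subseteq Y$. Then there is $p\in R$ such that, for every $n$ and all choices of signs,*
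$$F_{u_n}^{\pm1}\circ\cdots\circ F_{u_1}^{\pm1}(p)\in R$$
*whenever $u_1,\dots,u_n$ are close enough to $\bar u$.*

*Proof.* Let $k=\operatorname{hd}R$. Take $0\ne z'\in\check H_k(S',B)$ with $B\subseteq S'\subseteq R$.

Consider the compact sets $C$ with $B\subseteq C\subseteq S'$ for which $z'$ maps to zero in $\check H_k(S',C)$. This family contains $S'$, does not contain $B$, and is closed under nested intersections. By Zorn's lemma it has a minimal member $S\ne B$. By exactness, $z'$ is the image of some $z\in\check H_k(S,B)$. By minimality,
$$z\text{ has nonzero image in }\check H_k(S,C)\text{ for every compact }C\text{ with }B\subseteq C\subsetneq S.\tag{3}$$

Let $\alpha,\alpha':S\to Y$ be embeddings that are homotopic through maps sending $B$ into a compact set $K\subseteq Y$. We claim that
$$\alpha(S)\subseteq\alpha'(S)\cup K.\tag{4}$$
Put $E=\alpha'(S)\cup K$ and $C=\alpha^{-1}(E)$. In $\check H_k(Y,E)$ we have $\alpha_*z=\alpha'_*z=0$. The map $\alpha_*$ factors as
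$$\check H_k(S,B)\to\check H_k(S,C)\xrightarrow{\ \cong\ }\check H_k(\alpha(S)\cup E,E)\to\check H_k(Y,E).$$
The last arrow is injective, since $\operatorname{hd}Y=k$ gives $\check H_{k+1}(Y,\alpha(S)\cup E)=0$. Thus $z$ vanishes in $\check H_k(S,C)$. By (3) we have $C=S$, which is (4).

Choose $p\in S\setminus B$ and $\rho>0$ such that no point of $B$ is within distance $2\rho$ of $p$. Let $K$ be the set of points of $Y$ within distance $\rho$ of $B$. For $u$ close to $\bar u$, the maps $F_v^{\pm1}$ with $v\in[\bar u,u]$ move each point of $S$ by less than $\rho/n$. Applying (4) to $F_u|_S$ and the inclusion, in both orders, gives
$$F_u(S)\subseteq S\cup K,\qquad S\subseteq F_u(S)\cup K.$$
If $q\in S$ is within distance $(n-1)\rho/n$ of $p$, then neither $q$ nor $F_u(q)$ lies in $K$. Hence both $F_u(q)$ and $F_u^{-1}(q)$ lie in $S$. Induction on the number of maps finishes the proof. ∎

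We also use three facts about Lie groups.

- A path-connected subgroup of a Lie group is a connected Lie subgroup (Yamabe, 1950). A smooth map with values in such a subgroup is smooth into it.
- The derived subgroups of a connected Lie group are the connected Lie subgroups of its derived algebras.
- In a simply connected Lie group, every connected normal Lie subgroup is closed and simply connected. The quotient is simply connected, and the quotient map has a continuous section.

For the last two, see Varadarajan (1984, §3.18).

Let $a$ be the centre of $X$ and $A=M(a)$. The group $H_c$ is generated by the matrices $g_u=A^{-c}M(u)$, $u\in X^c$, so it is path-connected. Adding a common last or first letter to two words shows that
$$H_c\subseteq H_{c+1},\qquad M(x)^{-1}H_cM(x)\subseteq H_{c+1}.$$
Let $W_i$ be the subspace of vectors fixed by $H^{(i)}$. The second inclusion gives $M(x)W_i\subseteq W_i$, and invertibility gives
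$$M(x)W_i=W_i\qquad(x\in X).\tag{5}$$

**Lower bound (part 2).** Assume $\ell\ge1$. Set $L_0=\ell-1$ if $\ell$ is finite, and $L_0=(m+1)^2$ otherwise. Then $f_0\notin W_{L_0}$, so by (5) no reachable state of $f$ lies in $W_{L_0}$. As $c$ grows, the fixed spaces of $H_c^{(L_0)}$ decrease to $W_{L_0}$. Fix $c$ for which they are equal. Then
$$\text{for every }L<\ell,\text{ no reachable state of }f\text{ is fixed by }H_c^{(L)}.\tag{6}$$
For $L\le L_0$ this is immediate. If $L_0<L<\ell$, then $L_0=(m+1)^2\ge\dim H_c$, so the derived series of $H_c$ is constant from step $L_0$ on.

Take a network of depth $L<\ell$ with $y_T=f_T$. Apply Lemma 1 with this $c$ and $\bar x=(a,\dots,a)$. Define the compact sets
$$R_0=\{0\},\qquad R_j=\bigcup_{u\in X^c}F_{j,u}(R_{j-1})\supseteq R_{j-1}.$$
Suppose that $\operatorname{hd}R_j=\operatorname{hd}R_{j-1}$ for some $j\in[J]$. Put $\pi=A^{s_j-1-T}\Psi$. By Lemma 1, for $q\in R_{j-1}$ the vector $\pi(q)$ is a state of $f$ reachable at time $s_j-1$, and
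$$\pi(F_{j,u}(q))=g_u\,\pi(q).$$
Consequently $\pi(F_{j,u}^{-1}(q))=g_u^{-1}\pi(q)$ whenever $F_{j,u}^{-1}(q)\in R_{j-1}$.

Let $p\in R_{j-1}$ be given by Lemma 4. Let $w$ be any element of the $L$-th derived subgroup of a free group on finitely many generators. Unitriangular maps satisfy $w=\mathrm{id}$. If $u_1,\dots,u_k$ are near $\bar u_j$, every intermediate point in the evaluation of $w(F_{j,u_1},\dots,F_{j,u_k})$ at $p$ lies in $R_{j-1}$. Therefore
$$w(g_{u_1},\dots,g_{u_k})\,\pi(p)=\pi(p).$$
This identity between rational functions holds on an open set, so it holds for all $u_1,\dots,u_k\in X^c$. Every element of $H_c^{(L)}$ has the form $w(g_{u_1},\dots,g_{u_k})$. Thus $H_c^{(L)}$ fixes $\pi(p)$, contradicting (6).

So $\operatorname{hd}R_j$ increases at every step, and $\mu\ge J$. Inequality (1) with $r=1$ gives $N\ge2\sqrt T-c-1$. In the invertible case, $N\ge J=\lfloor T/c\rfloor$.

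**Construction (part 1).** By (5), all states of $f$ lie in $W_\ell$, and $H$ preserves this space. The restriction of $H$ to $W_\ell$ is a connected Lie group of dimension at most $(m+1)^2$ and derived length at most $\ell$. Its universal cover $G$ satisfies the same bounds and acts on $W_\ell$.

The map $x\mapsto A^{-t}M(x)A^{t-1}$ takes values in $H$. Since $X$ is contractible, its restriction to $W_\ell$ lifts to a continuous map $\tilde g_t:X\to G$. Set $\gamma_0=1$ and $\gamma_t=\tilde g_t(x_t)\gamma_{t-1}$, so that $f_t=A^t\gamma_tf_0$.

Each quotient $G^{(l-1)}/G^{(l)}$ is abelian and simply connected, hence a vector group $\mathbb R^{n_l}$, and $\sum_l n_l=\dim G$. Choose continuous sections $\zeta_l:G/G^{(l-1)}\to G/G^{(l)}$. Let $\gamma_t^{[l]}$ be the class of $\gamma_t$ modulo $G^{(l)}$, and define $h_t^{(l)}\in G^{(l-1)}/G^{(l)}$ by
$$\gamma_t^{[l]}=\zeta_l(\gamma_t^{[l-1]})\,h_t^{(l)}.$$
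Then $\gamma^{[l]}_t$ is a continuous function of $h_t^{(1)},\dots,h_t^{(l)}$. Writing $g=\tilde g_t(x_t)$, we obtain
$$h_t^{(l)}=\Big[\zeta_l(\gamma_t^{[l-1]})^{-1}\,g\,\zeta_l(g^{-1}\gamma_t^{[l-1]})\Big]\,h_{t-1}^{(l)}.$$
The bracket lies in $G^{(l-1)}/G^{(l)}$ and depends continuously on $x_t$ and the lower layers. In additive notation, this is a depth-wise layer with $V^{(l)}=I$. The readout recovers $\gamma_t=\gamma_t^{[\ell]}$ and outputs $A^t\gamma_tf_0$. ∎
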